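\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\def\eop{{\hfill $\blacksquare$}}
\def\eps{\varepsilon}

\begin{document}
\title{Unstable zone-based and stable trip-based pricing of high-occupancy-toll lanes in a point queue model of freeway corridors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
High-occupancy-toll (HOT) lanes are priced to keep them free-flowing and fully used. At a single bottleneck this also maximizes the throughput of the whole road. In this study we show that, on a corridor with several ramps, the same rule can sustain unbounded queues that a fixed assignment of vehicles to lanes would avoid. We also give a pricing scheme without this defect.

The corridor has $n$ segments with first-in-first-out point queues. Demands are constant, free-flow times are omitted, and drivers choose a lane group at their on-ramps from the current tolls and queueing times. A demand has reserve factor $c\geq1$ if some fixed assignment leaves the general purpose lanes undersaturated and uses at most $1/c$ of each HOT capacity. Zone-based pricing is ideal if the HOT lanes have no queue and only full segments are tolled. We prove that steady (non-oscillating) jams are possible under ideal pricing exactly when $c<4\cos^2(\pi/(n+1))$. No fixed reserve excludes oscillating jams: for every $c$ we construct a corridor, with $O(c)$ segments and widely dispersed values of time, on which every ideal scheme produces linearly growing queues after an arbitrarily short closure of the HOT lanes. For $c<2$, a three-segment example defeats, from large enough initial queues, every scheme that holds the HOT queueing time below a given tolerance and never charges more for a trip than for a longer trip containing it. Finally, we present a trip-based integral controller that uses the demands and capacities but no lane-choice model. Started with no HOT queue, it meets any positive tolerance and keeps all queues bounded whenever $c>1$.
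\end{abstract}

\section{Introduction}

High-occupancy-toll (HOT) lanes sell the capacity left by carpools to drivers who would otherwise queue on the general purpose (GP) lanes. Their operators pursue two objectives: (i) no congestion on the HOT lanes; and (ii) the largest possible flow on them. The second objective is a proxy for the performance of the whole road. At a single congested bottleneck the proxy is exact, since every vehicle admitted to the HOT lanes is removed from the only queue.

In \citep{yin2009}, these objectives were pursued for one bottleneck by estimating a logit model of lane choice online. In \citep{gardner2013}, tolls were computed from a known distribution of values of time (VOTs). In \citep{jin2020}, which is the starting point of this study, a feedback scheme was designed that needs neither the type nor the parameters of the lane-choice model, and its stability was analyzed near the ideal state in which both objectives are met. Corridors with several ramps and bottlenecks were left there as an open topic.

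For corridors, zone-based, distance-based and origin-destination-based toll structures were simulated in \citep{michalaka2013}, and tolls were optimized numerically in \citep{pandey2018}. In \citep{martinez2024}, the model-independent scheme was carried over to a bathtub model, which aggregates the bottlenecks of each lane group. In \citep{dorogush2015}, desired lane splits were computed in a cell transmission model and enforced with a known VOT distribution or an auction; it was noted that free-flowing toll lanes can reduce the throughput of a heavily congested freeway through spillback. In \citep{tang2025}, stability conditions were derived for a fixed toll on two parallel links. These studies do not settle a prior question: if a controller does achieve the two objectives on a corridor, and the capacity suffices, will the queues remain bounded?

In this study we show that they need not, even without spillback. We use the point queue and lane-choice models of \citep{jin2020} with constant demands, and we measure spare HOT capacity by a reserve factor $c$ (Section 4). There are four results.
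\begin{enumerate}
\item Under ideal zone-based pricing on $n$ segments, steady jams are possible if and only if $c<4\cos^2(\pi/(n+1))$ (Theorem \ref{thm:steady}). In particular, a fourfold reserve excludes them for all corridors and all lane-choice models of Section 3.
\item For every $c$ there is nevertheless a corridor, with $O(c)$ segments and widely dispersed VOTs, on which a brief closure of the HOT lanes starts an oscillating jam that grows forever under every ideal scheme (Theorem \ref{thm:main}). After reopening, the HOT lanes are always free-flowing and carry the largest possible number of vehicles. This is our main result.
\item For $c<2$, relaxing the second objective need not help. On a three-segment corridor with large enough initial queues, no scheme keeps the HOT queueing time within a given tolerance and the GP queues bounded, unless it sometimes charges more for a trip than for a longer trip containing it (Theorem \ref{thm:monotone}).
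\item With one toll per origin-destination pair, a controller independent of the lane-choice model reproduces, up to a bounded error, the GP queues of any fixed interior lane split that respects the HOT capacities. If the HOT lanes start without a queue, their queueing time can be kept arbitrarily small (Theorem \ref{thm:trip}).
\end{enumerate}

Several ideas come from the literature on queueing networks. In \citep{bonald2001}, priority rules that leave no usable bandwidth idle were shown to lose stability on a linear network; the mechanism in the first and third results is related, with priorities created by willingness to pay. Proofs of instability by growing cycles go back to \citep{kumar1990,rybko1992}, and first-in-first-out (FIFO) networks that are unstable at arbitrarily low loads were found in \citep{bramson1994}. Those networks contain routing cycles, whereas our vehicles only move downstream and the loop is closed by the toll. In \citep{andrews2006}, the reshaping of flows by successive queues was shown to cause oscillations under TCP-like flow control. The fourth result follows \citep{dorogush2015} in separating the choice of a split from its enforcement. It uses a barrier gain in the spirit of \citep{ilchmann2002} and a burstiness estimate of the type in \citep{cruz1991}.

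Section 2 sets up the corridor and its queues, and Section 3 the lane-choice models. Section 4 formulates the control problem. Section 5 proves the three negative results, and Section 6 presents the trip-based scheme. Section 7 works out a numerical example, and Section 8 lists open questions.

\section{Corridor variables and traffic flow model}

\subsection{Definitions of variables}

The corridor consists of segments $j=1,\dots,n$, numbered downstream, each with one HOT and one GP bottleneck. A \emph{trip} $I$ is an origin-destination pair, identified with the interval of segments that it covers. A driver chooses a lane group at the on-ramp and keeps it to the off-ramp. As in \citep{jin2020}, free-flow times are omitted. Carpools are not modeled separately, and the HOT capacity is the part available for sale. We use the following variables:
\begin{itemize}
\item $C_j>0$ and $D_j>0$ are the HOT and GP capacities of segment $j$.
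\item $q_I>0$ is the constant demand of trip $I$, and $x_I(t)\in[0,q_I]$ is its flow into the HOT lanes. A vector $x$ with $0\leq x\leq q$ is a \emph{split}.
\item $\ell_j(x)=\sum_{I\ni j}x_I$ is the HOT load of segment $j$, and $\ell_j(q-x)$ is its GP load.
\item $h_j(t)$ and $w_j(t)$ are the HOT and GP queueing times of segment $j$.
\item $W_I(t)=\sum_{j\in I}(w_j(t)-h_j(t))$ is the time saving posted for trip $I$, and $U_I(t)\geq0$ is its toll.
\end{itemize}

\subsection{Point queues in series}

Each bottleneck is a FIFO point queue \citep{vickrey1969}. If vehicles reach GP bottleneck $j$ at the rate $a_j(t)$, its queue length $\lambda_j=D_jw_j$ satisfies
\begin{equation}\label{pq}
\dot\lambda_j=\begin{cases}a_j-D_j,&\lambda_j>0,\\ (a_j-D_j)^+,&\lambda_j=0.\end{cases}
\end{equation}
A vehicle arriving at $t$ leaves at $t+w_j(t)$ and at once joins the next bottleneck of its trip. The HOT bottlenecks behave in the same way. Thus $a_j(t)$ generally differs from the GP load, because upstream queues delay and meter the flows. A \emph{trajectory} is a solution of these relations and of the lane-choice model below, with measurable flows and tolls. Statements about rates hold for almost every $t$.

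\begin{lemma}\label{lem:exist}
Let a split be prescribed as a function of the current queue lengths, possibly including those of auxiliary point queues fed by the flows $x_I$. Then the queueing relations have a solution whose split takes the prescribed value whenever the function is continuous at the current state.
\end{lemma}
{\em Proof}. Evaluate the function at multiples of $\Delta t$ and hold the split constant in between. The queues are then determined one after another from upstream. All cumulative counts and queue lengths are Lipschitz uniformly in $\Delta t$, so they converge locally uniformly along a sequence $\Delta t\to0$. The queue length in \eqref{pq} depends continuously on the cumulative arrivals. FIFO states that the cumulative departures of each trip at $t+w_j(t)$ equal its cumulative arrivals at $t$, initial contents included. Both relations pass to the limit. If the function is continuous at the limiting state at time $t$, the approximating splits are uniformly close to the prescribed one near $t$. Hence the limiting cumulative flows have the prescribed derivative at $t$. \eop

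\section{Lane-choice models}

The drivers of trip $I$ respond to the current toll and saving according to
\begin{equation}\label{choice}
x_I(t)=q_I\,G_I(U_I(t),W_I(t)).
\end{equation}
Following \citep{jin2020}, but without requiring strict monotonicity, we assume that $G_I(u,w)\in[0,1]$ is nonincreasing in $u$ and nondecreasing in $w$, and that
\begin{equation}\label{limits}
\lim_{w\to\infty}G_I(u,w)=1,\qquad \lim_{u\to\infty}G_I(u,w)=0 .
\end{equation}
We also assume that $G_I$ is continuous, with the one exception below. The functions may differ between trips. There are two main examples.
\begin{itemize}
\item In the \emph{logit model} with VOT $v_I>0$ and scale $\alpha>0$,
\[G_I(u,w)=1/(1+e^{\alpha(u-v_Iw)}).\]
\item In the \emph{user equilibrium (UE) model}, the VOTs have a continuous distribution function $F_I$ on $(0,\infty)$, and a driver pays if the saving is worth more than the toll. Then $G_I(u,w)=1-F_I(u/w)$ for $w>0$. For $w\leq0$ it is zero, except that at $u=w=0$ drivers are indifferent and any proportion is allowed. The Burr distribution of \citep{gardner2013}, with median $v$ and shape $\rho>0$, gives $G_I(u,w)=1/(1+(u/(vw))^\rho)$ for $w>0$.
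\end{itemize}

\section{The control problem on a corridor}

Under \emph{zone-based pricing}, each segment has a toll $u_j(t)\geq0$, and $U_I=\sum_{j\in I}u_j$. A segment cannot always be filled, since its toll cannot fall below zero. We therefore call a state \emph{ideal} if
\begin{equation}\label{ideal}
h_j=0,\qquad \ell_j(x)\leq C_j,\qquad u_j\,(C_j-\ell_j(x))=0\qquad(j=1,\dots,n).
\end{equation}
For $n=1$ and a positive toll, this is the ideal state of \citep{jin2020}. In general it is the target of a controller that raises the toll of an overloaded segment and lowers that of an underused one. A trajectory is ideal if \eqref{ideal} holds along it. By studying such trajectories we grant the controller complete success, so the conclusions do not depend on its design or its information.

We say that the demand has \emph{reserve factor} $c\geq1$ if some split $x^*$ satisfies
\begin{equation}\label{reserve}
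c\,\ell_j(x^*)\leq C_j,\qquad \ell_j(q-x^*)<D_j\qquad(j=1,\dots,n).
\end{equation}
If vehicles were assigned to lanes by $x^*$, an empty corridor would never develop a queue, even with HOT lanes $c$ times smaller. Conversely, if all queues are bounded on some trajectory, any limit point of the time averages of $x(t)$ satisfies \eqref{reserve} with $c=1$ and weak inequalities. Up to boundary cases, therefore, the demands with a reserve factor are all those that the corridor can serve.

We call a trajectory \emph{stable} if all its queues are bounded. This concerns the whole corridor, whereas stability in \citep{jin2020} concerns the queue and the residual capacity of the HOT lanes.

\section{Steady jams and instability under zone-based pricing}

\subsection{Steady jams}

In the equilibrium state of \citep{jin2020}, the flows are constant and both the GP queue and the toll grow linearly. More generally, we call a trajectory a \emph{steady jam} if some $w_j$ tends to infinity, and every $w_j$ and every $u_j$ either is bounded or tends to infinity.

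\begin{theorem}\label{thm:steady}
Let $c\geq1$ and $c_n=4\cos^2\frac{\pi}{n+1}$.
\begin{enumerate}
\item[(a)] If $c\geq c_n$, then no corridor with $n$ segments and reserve factor $c$ has an ideal steady jam, for any lane-choice models of Section 3.
\item[(b)] If $c<c_n$, then some corridor with $n$ segments, reserve factor $c$ and UE lane choices has an ideal steady jam that starts from the empty state.
\end{enumerate}
\end{theorem}
{\em Proof}. (a) Suppose that there is an ideal steady jam. Let $Q=\{j:w_j\to\infty\}\neq\emptyset$ and $T=\{i:u_i\to\infty\}$, and let $\bar x$ be a limit point of $t^{-1}\int_0^tx(s)\,ds$. By monotonicity and \eqref{limits}, $\bar x_I=q_I$ if $I$ meets $Q$ but not $T$, and $\bar x_I=0$ if $I$ meets $T$ but not $Q$.

A GP bottleneck $j\in Q$ eventually discharges at capacity, so $\ell_j(q-\bar x)\geq D_j$. By \eqref{reserve}, $\ell_j(\bar x)<\ell_j(x^*)$. For $i\in T$, \eqref{ideal} gives $\ell_i(\bar x)=C_i\geq\ell_i(x^*)$. Thus $Q$ and $T$ are disjoint.

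For $j\in Q$, let $P_j$ and $P_j^*$ be the sums of $\bar x_I$ and of $x_I^*$ over the trips that contain $j$ and meet $T$. The other trips through $j$ have $\bar x_I=q_I\geq x_I^*$, so $P_j<P_j^*$. Let $j^-$ and $j^+$ be the nearest members of $T$ on the two sides of $j$. An interval that contains $j$ and meets $T$ contains one of them. Hence
\begin{equation}\label{PQ}
cP_j<cP_j^*\leq C_{j^-}+C_{j^+},
\end{equation}
where missing terms are zero. Similarly, let $i^-$ and $i^+$ be the nearest members of $Q$ on the two sides of $i\in T$. Every trip through $i$ with $\bar x_I>0$ contains one of them, so
\begin{equation}\label{PT}
C_i\leq P_{i^-}+P_{i^+}.
\end{equation}

List $Q\cup T$ in order and divide the list into $m\leq n$ maximal runs of members of the same set. For the $r$th run, put $b_r=\sqrt c\,\max P_j$ if it lies in $Q$, and $b_r=\max C_i$ if it lies in $T$, the maxima being taken over the run. With $b_0=b_{m+1}=0$, \eqref{PQ} and \eqref{PT} give
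\[\sqrt c\;b_r\leq b_{r-1}+b_{r+1}\qquad(r=1,\dots,m),\]
and at least one inequality is strict. Multiply by $\sin\frac{r\pi}{m+1}$ and sum. With $S=\sum_rb_r\sin\frac{r\pi}{m+1}\geq0$, we obtain $\sqrt c\,S<2\cos\frac{\pi}{m+1}\,S$. Therefore $c<c_m\leq c_n$.

(b) Here $n\geq3$, since $c_2=1$. Let $\mu=\sqrt{c_n}$ and $s_j=\sin\frac{j\pi}{n+1}$, so that $s_{j-1}+s_{j+1}=\mu s_j$. The trips are $I_j=\{j-1,j,j+1\}\cap\{1,\dots,n\}$ for $j=1,\dots,n$. Write $q_j$ for their demands and put $q_0=q_{n+1}=0$. Choose $\theta\in(0,1)$ with $\theta^2\mu^2>c$, and set
\[
\begin{array}{lllll}
j\text{ odd:}& q_j=s_j,& C_j=\mu^2s_j,& D_j=\theta(\theta q_{j-1}+q_{j+1}),&\text{VOTs}\geq4;\\
j\text{ even:}& q_j=\mu s_j/c,& C_j=\mu s_j,& D_j=1+\sum_iq_i,&\text{VOTs}\leq1.
\end{array}
\]
Assign the even trips to the HOT lanes and the odd trips to the GP lanes. Every HOT load is then $C_j/c$, and the GP load of an odd segment is $s_j<\theta^2\mu^2s_j/c\leq D_j$. So the reserve factor is $c$.

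Now take the opposite assignment. By induction from upstream, each odd GP bottleneck receives $\theta q_{j-1}+q_{j+1}=D_j/\theta$ and passes the fraction $\theta$ of each flow. Its queueing time is $\gamma t$, where $\gamma=1/\theta-1$. The even GP bottlenecks have no queue. The even HOT segments are exactly full, and the odd ones are below capacity. Charge $2\gamma t$ on the even segments and nothing on the odd ones. An even trip would pay $2\gamma t$ to save at most $2\gamma t$, while an odd trip pays at most $4\gamma t$ to save $\gamma t$. Hence the assignment satisfies both \eqref{choice} and \eqref{ideal}. \eop

The thresholds for $n=2,3,4,5$ are $1$, $2$, $(3+\sqrt5)/2$ and $3$, and they increase to $4$.

\subsection{Instability with an arbitrarily large reserve}

Theorem \ref{thm:steady} might suggest that a fourfold reserve makes ideal pricing safe. The next theorem shows that an analysis of steady states is misleading on this point.

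\begin{theorem}\label{thm:main}
For every $c\geq1$ there is a corridor with $O(c)$ segments, HOT capacities $C_j=1$, reserve factor $c$ and UE lane choices that has the following property. Let the corridor be empty at time $0$, and let the HOT lanes be closed until an arbitrary time $\tau>0$. Then an ideal continuation exists. On every ideal continuation the total HOT flow is the largest that the capacities allow, and a certain segment $B$ has
\[w_B(t)\geq\gamma t/6\qquad\text{for all }t\geq0.\]
Here $\gamma>0$, and $\gamma t$ is the value of $w_B(t)$ when the HOT lanes are never opened.
\end{theorem}

The mechanism is as follows. When local traffic moves from a FIFO queue to the HOT lanes, the through traffic in that queue closes up and later leaves as a denser platoon. We arrange for the same platoon to be compressed at two bottlenecks in turn. It then overloads the downstream bottlenecks by more than the HOT lanes can absorb. The downstream drivers outbid the upstream ones, shortest trips first, and hold the HOT lanes long enough for much larger upstream queues to form.

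\paragraph{The corridor.} Let $\eps>0$ be a sufficiently small absolute constant, and put
\[
\gamma=\min\Big\{\eps,\frac1{6c}\Big\},\quad \theta=\frac1{1+\gamma},\quad T_*=\frac2{\eps\gamma},\quad k=\lceil20T_*\rceil+1,\quad\sigma=\frac1{40T_*}.
\]
The segments are, in order, $A,B,O,R_1,\dots,R_k$. There are $k+3=O(c)$ of them. Their GP capacities are
\[
D_A=2\theta,\quad D_B=\theta(2\theta+1),\quad D_O=k+4,\quad D_{R_i}=\theta^2+(k-i+1)+\sigma.
\]
Every trip has demand $1$, and the VOTs of trip $I$ are uniformly distributed on $[v_I,(1+\eps)v_I]$:
\[
\begin{array}{c|c|c}
\text{trip}&\text{segments}&v_I\\\hline
Y&\text{all}&1\\
a&A,B,O&4\\
b&B,O&7\\
i=1,\dots,k&O,R_1,\dots,R_i&V^{k+1-i}
\end{array}
\]
The constant $V\geq7$ is chosen last, large in terms of $\eps$ and $\gamma$. All constants implicit in $O(\eps)$ below are absolute.

Put $x_Y^*=6\gamma$ and all other $x_I^*=0$. Since $D_A\geq2-2\gamma$, $D_B\geq3-5\gamma$ and $\theta^2\geq1-2\gamma$, this split satisfies \eqref{reserve}. The GP bottleneck $O$ receives at most $D_B+k<D_O$ and never has a queue. All trips contain $O$, so the total HOT flow in an ideal state is at most $1$. We call $\beta_I=v_IW_I$ the \emph{bid} of trip $I$.

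\begin{lemma}\label{lem:bid}
In an ideal state with some positive GP queue, $\sum_Ix_I=1$ and $x_Y=0$. Moreover, $x_I=0$ whenever $\beta_J>(1+\eps)\beta_I$ for some trip $J$.
\end{lemma}
{\em Proof}. At least two trips have a positive saving. Without tolls they would overload the HOT lanes at $O$, so some toll is positive. A tolled segment is full. Hence $\sum_Ix_I=1$, and a trip $I$ with $x_I>0$ contains every tolled segment. For such a trip $U_I>0$, and $(1+\eps)\beta_I\geq U_I\geq U_J$ for all $J$. If $\beta_J>(1+\eps)\beta_I$, then $x_J=1$, which is incompatible with $x_I>0$. Finally, $\beta_Y=W_a+W_k\leq\frac12\max\{\beta_a,\beta_k\}$, so $x_Y=0$. \eop

From now on we assume only that there is never a HOT queue, and that after $\tau$ the state is ideal whenever some GP queue is positive. The arrival rates at $A$ and $B$ are at most $2$ and $D_A+1$, so $\dot w_A,\dot w_B\in[-1,\gamma]$ at all times. Both derivatives equal $\gamma$ while $x_Y=x_a=x_b=0$. While both queues are positive,
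\begin{equation}\label{left}
\dot w_A=\gamma-x_a/D_A,\qquad \dot w_B=\gamma-x_b/D_B.
\end{equation}
We call $s\geq\tau$ a \emph{release time of size} $L>0$ if
\begin{enumerate}
\item[(R1)] $x_Y=x_a=x_b=0$ on $[s-L/\gamma,s]$;
\item[(R2)] $w_A,w_B\leq\eps L$ at time $s-L/\gamma$;
\item[(R3)] $\beta_k(s)\leq20L$.
\end{enumerate}

\begin{lemma}\label{lem:cycle}
Let $s$ be a release time of size $L$. Then there are $t_1\in[s,s+3L]$ and $s'>t_1$ such that $w_B\geq L/2$ on $[s,t_1]$, and $s'$ is a release time of size $L'=\gamma(s'-t_1)\geq2L/\eps$.
\end{lemma}
{\em Proof}. The model is unchanged when times, queues and tolls are multiplied by a common factor. So we may take $s=0$ and $L=1$. By (R1) and (R2), $w_A(0),w_B(0)\in[1,1+\eps]$. Thus $w_A,w_B\leq1+4\eps$ and $\beta_a,\beta_b<9$ on $[0,3]$. By \eqref{left}, $w_A>1/3$ and $w_B>1/2$ on $[0,5/4]$.

Let $\varphi=\beta_a-\beta_b=4w_A-3w_B$, so that $\varphi(0)=1+O(\eps)$. On $[0,5/4]$, \eqref{left} and Lemma \ref{lem:bid} give
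\begin{equation}\label{phi}
\dot\varphi=-2x_a+x_b+O(\eps),\qquad \varphi>9\eps\Rightarrow x_b=0,\qquad\varphi<-9\eps\Rightarrow x_a=0.
\end{equation}
Let $y(t)$ be the rate at which vehicles of trip $Y$ leave GP bottleneck $B$.

\emph{Step 1: the downstream queues are empty on $[\eps,5/4]$.} By \eqref{phi}, $x_b=0$ on $[0,1/4]$. Let $E=[-1/\gamma+\eps,\,1/4]$. The vehicles leaving $A$ during $E$ arrived there during $[-1/\gamma,0]$, so half of them belong to $Y$. During $E$, bottleneck $B$ therefore receives the flow $2\theta+1$, of which $\theta$ belongs to $Y$. The first of these vehicles leaves $B$ by time $-1/\gamma+3\eps<0$, and the last leaves no earlier than $5/4$. Hence $y=\theta^2$ on $[0,5/4]$.

On this interval, the GP flow that passes $O$ and has to cross $R_i$ is at most $\theta^2+(k-i+1)=D_{R_i}-\sigma$. Once $R_1,\dots,R_{i-1}$ are empty, the queue at $R_i$ thus falls at a rate of at least $\sigma$ and then stays empty. The total content of $R_1,\dots,R_k$ grows at a rate of at most $k+1$. By (R3) it is initially at most $(k+2)W_k(0)\leq20(k+2)/V$. By induction on $i$, all these queues vanish by a time $\Gamma/V$, where $\Gamma$ depends only on $k$ and $\sigma$. We take $V\geq\Gamma/\eps$.

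\emph{Step 2: a platoon is compressed twice.} By Step 1 and Lemma \ref{lem:bid}, $x_a+x_b=1$ on $[\eps,5/4]$. By \eqref{phi}, $\varphi$ falls at the rate $2+O(\eps)$ until it reaches $9\eps$ at time $1/2+O(\eps)$. It then stays in $[-9\eps,9\eps]$ until $5/4$, because it decreases above this band and increases below it. Also, \eqref{left} gives $2w_A+3w_B=5-t+O(\eps)$. Therefore
\begin{equation}\label{slide}
w_A(t)=\frac{5-t}6+O(\eps),\quad w_B(t)=\frac{2(5-t)}9+O(\eps)\qquad\Big(\frac12\leq t\leq\frac54\Big).
\end{equation}
Consider the vehicles of trip $Y$ that enter during $[0,1/2]$. Their volume is $1/2$. The first and the last reach $B$ at $1+O(\eps)$ and $5/4+O(\eps)$. By \eqref{slide} and the Lipschitz continuity of $w_B$, they leave $B$ at
\[t_0=\frac{17}9+O(\eps)\qquad\text{and}\qquad t_1=\frac{25}{12}+O(\eps).\]
Thus $t_1-t_0=7/36+O(\eps)$. On $[5/4,t_1]$, \eqref{left} and \eqref{slide} give $w_A\geq\frac58-\frac5{12}-O(\eps)>0$ and $w_B\geq\frac56-\frac5{18}-O(\eps)>\frac12$.

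Let $Z_i(t)$ be the number of GP vehicles that have passed $O$ and still have to pass $R_i$. Since $R_i$ discharges at most $D_{R_i}$,
\begin{equation}\label{work}
\dot Z_i\geq y-\theta^2-\sigma-\sum_{l=i}^kx_l.
\end{equation}
Integrating over $[t_0,t_1]$, we obtain for every $i$
\begin{equation}\label{burst}
Z_i(t_1)\geq\frac12-(2+\sigma)(t_1-t_0)=\frac19+O(\eps)\geq\frac1{10}.
\end{equation}

\emph{Step 3: trips $a$ and $b$ are priced out on $[t_1,t_1+T_*]$.} We argue on this interval up to the first time, if any, at which $w_B=0$. Until then $x_Y=0$. The map from the entry time of a vehicle of $Y$ to its departure time from $B$ has Lipschitz constant at most $(1+\gamma)^2$. Hence $y\geq\theta^2$. Put
\[X_i(t)=\int_{t_1}^t\sum_{l=i}^kx_l(t')\,dt'.\]
By \eqref{work} and \eqref{burst}, $Z_i\geq\frac1{10}-\sigma T_*-X_i=\frac3{40}-X_i$. The vehicles counted by $Z_i$ wait at $R_1,\dots,R_i$, whose capacities are at most $k+2$. Therefore
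\[X_i\leq\frac1{20}\quad\Longrightarrow\quad\beta_i\geq\frac{V^{k+1-i}}{40(k+2)}.\]

All GP capacities are at least $1$, and for large $V$ the corridor holds at most $7$ vehicles at time $0$. So all savings on $[0,3+T_*]$ are at most $W_{\max}=7+(k+3)(3+T_*)$. The bids of $a$, $b$ and the trips $l>i$ are then at most $7V^{k-i}W_{\max}$. We take $V>560(k+2)W_{\max}$. By Lemma \ref{lem:bid}, none of these trips uses the HOT lanes while $X_i\leq1/20$.

Since also $\dot X_{i+1}\leq\dot X_i$, it follows that $X_{i+1}\leq(X_i-1/20)^+$. As $X_1\leq T_*$, we find
\[X_k\leq\Big(T_*-\frac{k-1}{20}\Big)^+=0.\]
The case $i=k$ of the preceding paragraph now gives $x_a=x_b=0$. In particular $w_B$ increases and does not vanish, so the argument covers all of $[t_1,t_1+T_*]$.

\emph{Step 4: the next release.} Put $L(t)=\gamma(t-t_1)$, and let $s'$ be the first time $t\geq t_1+T_*$ with $\beta_k(t)\leq20L(t)$. For $t\geq t_1+T_*$ we have $\eps L(t)\geq2\geq w_A(t_1),w_B(t_1)$, and hence $\beta_a(t),\beta_b(t)\leq8(1+\eps)L(t)$. By Step 3 and Lemma \ref{lem:bid}, $x_Y=x_a=x_b=0$ on $[t_1,s')$. If $s'$ were infinite, $y$ would eventually equal $\theta^2$, and the downstream queues would vanish as in Step 1. This would give $\beta_k=0$, so $s'$ is finite. Conditions (R1)--(R3) hold at $s'$ with $L'=L(s')\geq2/\eps$. \eop

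{\em Proof of Theorem \ref{thm:main}}. During the closure, $w_A=w_B=\gamma t$ and $y=\theta^2$, and no downstream queue forms. Thus $s_0=\tau$ is a release time of size $L_0=\gamma\tau$. Lemma \ref{lem:cycle} yields release times $s_m\to\infty$ with sizes $L_{m+1}\geq2L_m/\eps$, and $s_{m+1}\leq s_m+3L_m+L_{m+1}/\gamma$. By induction $s_m\leq2L_m/\gamma$. The time $t_1$ of the $m$th cycle is therefore at most $3L_m/\gamma$. On $[s_m,s_{m+1}]$ we obtain
\[w_B(t)\geq\frac{L_m}2+\gamma(t-t_1)^+\geq\frac{\gamma t}6.\]
By Lemma \ref{lem:bid}, the total HOT flow equals $1$ after $\tau$.

It remains to show that an ideal continuation exists. For GP queueing times $w\neq0$ and no HOT queue, charge only at $O$, with a toll $u$ that solves $\sum_IG_I(u,W_I)=1$. Solutions exist and are locally bounded away from $0$ and $\infty$, since at least two trips have a positive saving. By monotonicity all solutions give the same split, which is therefore continuous in $w$. Prescribe this split for $w\neq0$, and the zero split for $w=0$. The solution constructed in Lemma \ref{lem:exist} has no HOT queue and is ideal whenever $w\neq0$. The bound above applies to it, so $w$ never vanishes after $\tau$. \eop

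In the $m$th cycle the downstream queues are empty at one time and hold at least $L_m/10$ vehicles at another. The jam thus oscillates, as Theorem \ref{thm:steady} requires when $c\geq4$.

\subsection{A limit on all monotone toll structures}

An operator might give up the second objective and use the tolls in some other way. We call tolls \emph{monotone} if $U_I(t)\leq U_J(t)$ whenever $I\subseteq J$. This includes zone-based tolls with or without a cap, a common rate per unit distance, and tolls set by the most expensive zone of a trip.

Take three segments with $C_j=1$ and the trips $I_1=\{1,2\}$, $I_2=\{1,2,3\}$ and $I_3=\{2,3\}$. We index trip variables by $1,2,3$. Suppose that for some $\kappa>0$,
\begin{equation}\label{kappa}
\min\{G_1(u,w/3),\,G_3(u,w/3)\}\geq\kappa\,G_2(u,w)\qquad(u\geq0,\ w>0).
\end{equation}
This holds with $\kappa=3^{-\rho}$ when all trips share one Burr distribution. It holds with $\kappa=1$ for logit models with a common scale and $v_1,v_3\geq3v_2$.

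\begin{theorem}\label{thm:monotone}
Let $1\leq c<2$, and assume \eqref{kappa}. There are demands and GP capacities with reserve factor $c$, and a constant $\delta>0$, such that the following holds for every $H\geq0$. If the tolls are monotone, $\sum_jh_j(t)\leq H$ for all $t$, $w_2(0)=0$, and $w_1(0)+w_3(0)>14H$, then $w_1(t)+w_3(t)\geq\delta t$ for all $t$.
\end{theorem}
{\em Proof}. Choose $\nu\in(1/2,1/c)$, and then $M\geq1$ such that $\chi=1+1/(1+\kappa M)<2\nu$. Let $q_1=q_3=M$, $q_2=1$, $D_1=D_3=M+1-\nu$ and $D_2=2M+2$. The split $x^*=(0,1/c,0)$ satisfies \eqref{reserve}, and $w_2$ remains zero.

Let $S=w_1+w_3$, and consider a time with $S>6H$. Suppose that $w_1\geq w_3$; the other case is symmetric. Then $W_1\geq S/2-H\geq S/3$, $W_2\leq S$ and $U_1\leq U_2$. By \eqref{kappa}, $x_1\geq\kappa Mx_2$. Hence
\[\ell_1(x)+\ell_3(x)=\ell_2(x)+x_2\leq\chi\,\ell_2(x).\]

Let $Z$ be the number of GP vehicles in the corridor that still have to pass bottleneck 1, plus the number that still have to pass bottleneck 3. Then $D_1S\leq Z\leq2D_1S$ and $\dot Z\geq2\nu-\ell_1(x)-\ell_3(x)$. Also $\int_0^t\ell_2(x(s))\,ds\leq t+H$, since at most $t$ vehicles have passed HOT bottleneck 2 and at most $H$ are queued on the HOT lanes. As long as $S>6H$, therefore,
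\[2D_1S(t)\geq Z(t)\geq D_1S(0)-2H+(2\nu-\chi)t>12D_1H+(2\nu-\chi)t,\]
where we used $D_1\geq1$. So $S$ never falls to $6H$, and we may take $\delta=(2\nu-\chi)/(2D_1)$. \eop

The theorem places no limit on the operator's information. For $H=0$, any positive initial queue at the two ends suffices.

\section{A stable trip-based pricing scheme}

We now give each trip its own toll. The operator selects \emph{quotas} $r_I$ with
\begin{equation}\label{quota}
0<r_I<q_I,\qquad\ell_j(r)\leq C_j .
\end{equation}
If the split $r$ could be imposed on an empty corridor, the GP queueing times would be $(1/\theta_j-1)t$. Here the $\theta_j$ are defined from upstream by
\[
\Theta_{I,j}=\prod_{i\in I,\ i<j}\theta_i,\qquad\bar a_j=\sum_{I\ni j}(q_I-r_I)\Theta_{I,j},\qquad\theta_j=\frac{D_j}{\max\{D_j,\bar a_j\}}.
\]
We enforce the quotas by integral controllers whose gains rise with the toll:
\begin{equation}\label{controller}
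\dot U_I=K(1+U_I)^2(x_I-r_I),
\end{equation}
except that $\dot U_I=0$ when $U_I=0$ and $x_I<r_I$. Each controller measures only the HOT flow of its own trip.

\begin{theorem}\label{thm:trip}
Consider any corridor with $N$ trips, any lane-choice models of Section 3, any quotas \eqref{quota} and any $K>0$. Let the initial tolls and GP queues be arbitrary and the HOT queues initially zero. Then a trajectory of \eqref{controller} exists for all time, and every trajectory has the following properties.
\begin{enumerate}
\item[(a)] $\sum_jh_j(t)\leq H:=(2^n-1)N/(K\min_jC_j)$ for all $t$.
\item[(b)] $w_j(t)=(1/\theta_j-1)t+O(1)$ for every $j$.
\item[(c)] If trip $I$ contains a segment with $\theta_j<1$, and $G_I$ is Lipschitz in $w\geq1$ uniformly in $u$, then $x_I(t)\to r_I$.
\end{enumerate}
In particular, if the demand has a reserve factor $c>1$, quotas computed from the demands and capacities alone make every such trajectory stable.
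\end{theorem}
{\em Proof}. Put $z_I=U_I/(K(1+U_I))\in[0,1/K)$. Then \eqref{controller} says that $z_I$ is a point queue with arrival rate $x_I$ and capacity $r_I$. On a bounded time interval $W_I$ is bounded, so by \eqref{limits} we have $x_I<r_I$ when $z_I$ is close to $1/K$. Hence the tolls stay finite. Existence follows from Lemma \ref{lem:exist}, with $x_I=0$ prescribed for $z_I\geq1/K$.

Choose $\overline W>0$ such that $q_IG_I(0,\overline W)\geq r_I$ for all $I$. We always have $\dot z_I\geq x_I-r_I$, with equality when $W_I\geq\overline W$. Thus for $s<t$,
\begin{align}
\int_s^t(x_I-r_I)\,dt'&\leq1/K,\label{upper}\\
\int_s^t(x_I-r_I)\,dt'&\geq-1/K\qquad\text{if }W_I\geq\overline W\text{ on }[s,t].\label{lower}
\end{align}

(a) Let $H_j=\sum_{i\leq j}\sup_th_i(t)$, with $H_0=0$. Vehicles that reach HOT bottleneck $j$ during $[s,t]$ entered during $[s-H_{j-1},t]$. By \eqref{quota} and \eqref{upper}, there are at most $C_j(t-s+H_{j-1})+N/K$ of them. Taking for $s$ the last time before $t$ at which this bottleneck had no queue, we find $h_j(t)\leq H_{j-1}+N/(KC_j)$. So $H_j\leq2H_{j-1}+N/(K\min_iC_i)$, which gives $H_n\leq H$.

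(b) Suppose that the claim holds for all $i<j$. A vehicle reaching GP bottleneck $i<j$ at time $t$ then leaves at $t/\theta_i+O(1)$. So a vehicle of trip $I$ that reaches $j$ at time $t$ entered at $\Theta_{I,j}t+O(1)$, unless it was present initially. The arrivals of trip $I$ at $j$ during $[s,t]$ therefore number
\begin{equation}\label{arrivals}
\int_{\Theta_{I,j}s}^{\Theta_{I,j}t}(q_I-x_I)\,dt'+O(1),
\end{equation}
uniformly in $s$ and $t$. By \eqref{upper}, the total arrivals during $[0,t]$ are at least $\bar a_jt-O(1)$. Hence $\lambda_j(t)\geq(\bar a_j-D_j)^+t-O(1)$.

For the upper bound, let $w_j(t)>\overline W+H$. Let $s$ be the last earlier time with $w_j(s)\leq\overline W+H$, or $s=0$ if there is none. Consider a trip $I\ni j$. If $\Theta_{I,j}=1$, the integral in \eqref{arrivals} runs over $[s,t]$, where $W_I\geq w_j-H\geq\overline W$. If $\Theta_{I,j}<1$, the trip contains an upstream queue that grows linearly, so $W_I\geq\overline W$ after a fixed time. In both cases \eqref{lower} applies up to a bounded error. The total arrivals during $[s,t]$ are thus at most $\bar a_j(t-s)+O(1)$. The bottleneck discharges at capacity on this interval, so $\lambda_j(t)\leq(\bar a_j-D_j)^+t+O(1)$. Since $(\bar a_j-D_j)^+=(1/\theta_j-1)D_j$, the induction is complete.

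(c) By (a) and (b), $W_I\to\infty$. For each $u$, there is by \eqref{limits} a time after which $U_I\leq u$ implies $x_I-r_I\geq(q_I-r_I)/2$. Hence $U_I\to\infty$ and $z_I\to1/K$. For large $t$, $x_I$ is continuous and $\dot z_I=x_I-r_I$. Fix $\delta>0$. Because $z_I$ converges, the maximal intervals on which $x_I-r_I>\delta$ have lengths that tend to zero with time. On such an interval $U_I$ increases, and $W_I$ is Lipschitz in time. So $x_I-r_I$ exceeds $\delta$ by at most a constant times the length of the interval. This gives $\limsup(x_I-r_I)\leq\delta$. The lower bound is symmetric, and $\delta$ is arbitrary.

Finally, let $x^*$ satisfy \eqref{reserve} with $c>1$. For small $\delta>0$, the split $r=(1-\delta)x^*+\delta q/2$ satisfies \eqref{quota} and $\ell_j(q-r)<D_j$. All $\theta_j$ then equal $1$, and (a) and (b) bound all queues. \eop

The Lipschitz condition in (c) holds for the logit model, and for UE models whose VOT density $f$ has $vf(v)$ bounded. Parts (b) and (c) cover overloaded corridors, which is the regime of \citep{jin2020}. Since $H$ can be made arbitrarily small, Theorems \ref{thm:monotone} and \ref{thm:trip} separate monotone from trip-based tolls on the same corridor and at the same positive tolerance.

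\section{A numerical example}

The following example can be checked by hand, and it shows that steady jams do not need different drivers on different trips. Take the three trips of Section 5.3 with demands $32$, $28$ and $32$ veh/min. The HOT capacity is $30$ veh/min on each segment, and the GP capacities are $34.2$, $90$ and $32.94$ veh/min. All trips follow the UE model with the exponential distribution used in \citep{jin2020}, whose mean VOT is \$0.5/min.

Suppose that $w_1=w_3=w$ minutes, and that only the middle segment is tolled, at $w\ln2$ dollars. Half of the long trips and a quarter of the short trips pay. The HOT flows are $8$, $14$ and $8$ veh/min, so the middle segment is exactly full and the state is ideal. The first GP bottleneck receives $24+14=38$ veh/min and passes $90\%$. The third receives $24+12.6=36.6$ veh/min and also passes $90\%$. Thus $w=t/9$ is an ideal trajectory from the empty state. After $90$ minutes each GP queueing time is $10$ minutes, and the toll is about \$6.93.

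In contrast, the quotas $1$, $27.5$ and $1$ veh/min load the middle HOT segment with $29.5$ veh/min, and the first and third GP bottlenecks with $31.5$ veh/min each. All loads are below capacity. By Theorem \ref{thm:trip}, the controller \eqref{controller} keeps every queue bounded, although it serves fewer vehicles on the HOT lanes in the long run.

\section{Conclusion}

In this paper we examined whether the two objectives of HOT lane operation remain adequate on a corridor of FIFO point queues with constant demands. Under ideal zone-based pricing, steady jams are possible exactly below the reserve factor $4\cos^2(\pi/(n+1))$. Oscillating jams are possible at any reserve factor, given enough segments and sufficiently dispersed VOTs. In the three-segment example the obstacle is the toll structure itself, since even a fully informed operator fails with monotone tolls. With trip-based tolls and a reserve factor above one, bounded queues can be obtained without knowledge of the lane-choice model.

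Several questions remain open.
\begin{itemize}
\item Theorem \ref{thm:main} shows that a reserve factor which makes all ideal trajectories stable on $n$ segments must grow at least linearly in $n$. We have no upper bound.
\item The VOTs in that theorem differ by very large factors. We do not know whether the same instability occurs with a bounded ratio of VOTs.
\item The controller \eqref{controller} acts in continuous time with fixed quotas. Periodic price updates, travel delays and time-varying demands are not covered by Theorem \ref{thm:trip}.
\item Our drivers keep one lane group for the whole trip. Corridors on which they may switch at every segment need a separate analysis.
\end{itemize}

\begin{thebibliography}{99}

\bibitem[Andrews and Slivkins(2006)]{andrews2006}
Andrews, M., Slivkins, A. (2006). Oscillations with TCP-like flow control in networks of queues. \emph{Proceedings of IEEE INFOCOM}. arXiv:0812.1321.

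\bibitem[Bonald and Massouli\'e(2001)]{bonald2001}
Bonald, T., Massouli\'e, L. (2001). Impact of fairness on Internet performance. \emph{Proceedings of ACM SIGMETRICS}.

\bibitem[Bramson(1994)]{bramson1994}
Bramson, M. (1994). Instability of FIFO queueing networks with quick service times. \emph{Annals of Applied Probability} 4.

\bibitem[Cruz(1991)]{cruz1991}
Cruz, R.~L. (1991). A calculus for network delay, Parts I and II. \emph{IEEE Transactions on Information Theory} 37.

\bibitem[Dorogush and Kurzhanskiy(2015)]{dorogush2015}
Dorogush, E.~G., Kurzhanskiy, A.~A. (2015). Modeling toll lanes and dynamic pricing control. arXiv:1505.00506.

\bibitem[Gardner et~al.(2013)]{gardner2013}
Gardner, L.~M., Bar-Gera, H., Boyles, S.~D. (2013). Development and comparison of choice models and tolling schemes for high-occupancy/toll (HOT) facilities. \emph{Transportation Research Part B} 55.

\bibitem[Ilchmann et~al.(2002)]{ilchmann2002}
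Ilchmann, A., Ryan, E.~P., Sangwin, C.~J. (2002). Tracking with prescribed transient behaviour. \emph{ESAIM: Control, Optimisation and Calculus of Variations} 7.

\bibitem[Jin et~al.(2020)]{jin2020}
Jin, W.-L., Wang, X., Lou, Y. (2020). Stable dynamic pricing scheme independent of lane-choice models for high-occupancy-toll lanes. \emph{Transportation Research Part B} 140. arXiv:2408.14676.

\bibitem[Kumar and Seidman(1990)]{kumar1990}
Kumar, P.~R., Seidman, T.~I. (1990). Dynamic instabilities and stabilization methods in distributed real-time scheduling of manufacturing systems. \emph{IEEE Transactions on Automatic Control} 35.

\bibitem[Mart\'inez and Jin(2024)]{martinez2024}
Mart\'inez, I., Jin, W.-L. (2024). Dynamic distance-based pricing scheme for high-occupancy-toll lanes along a freeway corridor. \emph{IEEE Transactions on Intelligent Transportation Systems}.

\bibitem[Michalaka et~al.(2013)]{michalaka2013}
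Michalaka, D., Yin, Y., Hale, D. (2013). Simulating high-occupancy toll lane operations. \emph{Transportation Research Record} 2396.

\bibitem[Pandey and Boyles(2018)]{pandey2018}
Pandey, V., Boyles, S.~D. (2018). Dynamic pricing for managed lanes with multiple entrances and exits. \emph{Transportation Research Part C} 96.

\bibitem[Rybko and Stolyar(1992)]{rybko1992}
Rybko, A.~N., Stolyar, A.~L. (1992). Ergodicity of stochastic processes describing the operation of open queueing networks. \emph{Problems of Information Transmission} 28.

\bibitem[Tang et~al.(2025)]{tang2025}
Tang, Y., Ozbay, K., Jin, L. (2025). Pricing is all you need to improve traffic routing. arXiv:2502.13077.

\bibitem[Vickrey(1969)]{vickrey1969}
Vickrey, W.~S. (1969). Congestion theory and transport investment. \emph{American Economic Review} 59.

\bibitem[Yin and Lou(2009)]{yin2009}
Yin, Y., Lou, Y. (2009). Dynamic tolling strategies for managed lanes. \emph{Journal of Transportation Engineering} 135.

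\end{thebibliography}
\end{document}
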